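\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Exploiting the Down-Closed Part of a Convex Set\\ Without Finding It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mualem, Tukan and Feldman showed that a non-monotone DR-submodular function can be approximated better over a convex body if the body is presented as the sum of a general body and a down-closed one. We ask whether an algorithm has to be told this decomposition. Finding a useful decomposition can take exponentially many oracle calls. Nevertheless, an algorithm that can only optimize linear functions over the body can compete with all its decompositions at once. We give polynomial time offline and online algorithms of this kind, with better approximation coefficients than those obtained by Mualem et al.\ for a given decomposition. We then show that knowing the decomposition can never improve these coefficients. Whatever can be achieved with the decomposition and sub-exponentially many queries can be achieved without it, up to an arbitrarily small loss, using polynomially many queries and quasi-polynomial time. This holds even online.
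\end{abstract}

\section{Introduction}

Maximization of a non-negative DR-submodular function $F$ over a convex body $K\subseteq[0,1]^n$ is now well understood at two extremes. For general bodies, the best ratio obtainable in sub-exponential time is $\frac14(1-m)$, where $m=\min_{x\in K}\|x\|_\infty$ \cite{Du,MF}. For down-closed bodies, the best ratio is a constant $\chi$ \cite{Chen} that lies between $0.464$ and $0.471$ \cite{AD,AL}.

Mualem, Tukan and Feldman \cite{MTF} connected the two settings. Their algorithms receive a \emph{decomposition} $K=(K_N+K_D)\cap[0,1]^n$, where $K_N$ is convex and $K_D$ is convex and down-closed. For all $q\in K_N$ and $p,p'\in K_D$ with $q+p\le\one$, and all $s,r\ge0$ with $s+r\le1$, they obtain, up to a small error, a value of
\begin{equation}\label{eq:old}
(1-m)\,e^{-s-r}\Big[(1-e^{-s})\,F(q+p)+\tfrac{s^2}{2}e^{-s}\,F(p)+r\,F(p')\Big].
\end{equation}
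(In their notation, $s=t_s$ and $r=T-t_s$.) Thus, the guarantee improves as more of the optimal value can be attributed to $K_D$.

The decomposition is part of the input of these algorithms, but it is not part of the optimization problem. A body may have many decompositions, the guarantee depends on the one chosen, and in the applications of \cite{MTF} the choice is made by hand. This raises the following question.
\begin{quote}
\emph{Can an algorithm that sees only $K$ do as well as an algorithm that is handed the most favorable decomposition of $K$?}
\end{quote}

\paragraph{Our contribution}
We answer this question affirmatively. Our algorithms access $K$ only by linear optimization, starting from a feasible vector of small $\ell_\infty$ norm.
\begin{itemize}
\item We give polynomial time offline and online algorithms that obtain
\begin{equation}\label{eq:new}
\frac{(1-m)\,e^{-s}}{(1+r/2)^2}\Big[(1-e^{-s})\,F(q+p)+(e^s-1-s)e^{-s}\,F(p)+r\,F(p')\Big]
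\end{equation}
simultaneously for all decompositions of $K$ (Theorem~\ref{thm:explicit}). Since $(1+r/2)^2<e^r$ for $r>0$ and $e^s-1-s>s^2/2$ for $s>0$, this improves over \eqref{eq:old} even when a decomposition is available.

\item Our main result is that the decomposition is unnecessary for \emph{every} guarantee of this form, including the optimal ones (Theorem~\ref{thm:main}). Suppose that some algorithm that knows the decomposition obtains $c_1F(q+p)+c_2F(p)+c_3F(p')$ using sub-exponentially many queries. Then our algorithm essentially obtains the same, for all decompositions at once, both offline and online. It does not need to know the other algorithm or its coefficients. It makes polynomially many oracle calls, but our bound on its running time is only quasi-polynomial.

\item These results cannot be obtained by first computing a decomposition. Even if some decomposition puts $99\%$ of the optimal value in $K_D$, it can take exponentially many oracle calls to find one vector that has $1\%$ of this value and belongs to the down-closed part of some decomposition (Theorem~\ref{thm:hard}).
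\end{itemize}

\subsection{Related work}

\paragraph{Offline DR-submodular optimization.}
For down-closed bodies, the ratio $e^{-1}$ \cite{BLKB} was improved to $0.401$ by Buchbinder and Feldman \cite{BF}, to $4/9$ by Aggarwal and Lu \cite{AL}, and to $2\sqrt3-3$ by Aggarwal and Du \cite{AD}. Hardness results below $0.471$ appear in \cite{AL,FK}, and rely on the symmetry gap technique of Vondr\'ak \cite{Von}. Chen et al.\ \cite{Chen} recently characterized the optimal ratio $\chi$ and gave algorithms approaching it. Their result is the closest in spirit to Theorem~\ref{thm:main}. All these algorithms have oracle access to the down-closed body itself, which is unavailable in our setting. We are not aware of earlier work on competing with an unknown decomposition.

\paragraph{Online DR-submodular optimization.}
Pedramfar and Aggarwal \cite{PA} reduced online DR-submodular maximization to online linear optimization by means of inequalities whose error term is linear in the comparator. Such inequalities also underlie \cite{AD,AL}, and the schemes of Section~\ref{sec:reduction} adapt them to comparators consisting of three vectors. Garber and Kretzu \cite{GK} showed how to replace the projections of online gradient methods by separating hyperplanes found with Frank-Wolfe steps. We use this idea too, but we have to separate from sets for which we have no oracle.

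\subsection{Paper organization}
Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:technique} outlines our approach. Section~\ref{sec:reduction} reduces the problem to the design of schemes that do not depend on $K$. Sections~\ref{sec:explicit} and~\ref{sec:main} construct an explicit scheme and an optimal scheme, respectively. Section~\ref{sec:hard} shows that decompositions are hard to find.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors, the operations $\wedge$ and $\vee$, and scalar functions of vectors are coordinate-wise. We write $x\odot v$ for the coordinate-wise product, and $x\oplus v=x+v-x\odot v$. A continuously differentiable function $F$ on $[0,1]^n$ is \emph{DR-submodular} if $x\le x'$ implies $\nabla F(x)\ge\nabla F(x')$. An \emph{objective} is such a function that takes values in $[0,1]$ and obeys $\|\nabla F\|_2\le G$, where $G\ge1$ is known. Values and gradients may be queried anywhere in the cube. Real arithmetic and sampling have unit cost.

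The constraint is a compact convex set $K\subseteq[0,1]^n$, given by an oracle maximizing linear functions over it. We are also given $m\in[0,1)$ and a vector $u^0\in K$ with $\|u^0\|_\infty\le m$. The best choice is a minimizer of the $\ell_\infty$ norm, as in \cite{MF}.

A \emph{pair} consists of non-empty compact convex sets $K_N,K_D\subseteq[0,1]^n$ such that $K_D$ is down-closed and $K_N$ contains a vector of $\ell_\infty$ norm at most $m$. A \emph{benchmark} of the pair is a triple $b=(q,p,p')\in K_N\times K_D\times K_D$ with $q+p\le\one$. For $c\in\mathbb{R}^3_{\ge0}$, let
\[
B_c(F;b)=c_1F(q+p)+c_2F(p)+c_3F(p').
\]

\begin{definition}
A pair is \emph{admissible} for $K$ if either $(K_N+K_D)\cap[0,1]^n=K$ or $K_N+K_D\subseteq K$. A \emph{benchmark of $K$} is a benchmark of any admissible pair.
\end{definition}

Every decomposition is an admissible pair: the norm condition holds because $u^0$ dominates a vector of $K_N$. The second option in the definition costs nothing in our proofs, and allows us to compete also with decompositions of subsets of $K$.

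The next definition describes what is possible when the decomposition is known.

\begin{definition}
A vector $c\in\mathbb{R}^3_{\ge0}$ is \emph{$m$-attainable} if, for every $\eps>0$, there is a randomized algorithm with the following behavior. It gets a complete description of a pair, has unlimited computational power, and makes $2^{o(n)}$ value and gradient queries to an objective $F$ such that $F$ and $\nabla F$ are $1$-Lipschitz. It outputs $w\in(K_N+K_D)\cap[0,1]^n$ with $\E[F(w)]\ge B_c(F;b)-\eps$ for every benchmark $b$ of the pair.
\end{definition}

For example, the coefficients in \eqref{eq:old} are $m$-attainable. Decreasing coefficients preserves attainability, and the objective $F\equiv1$ shows that attainable vectors obey $\|c\|_1\le1$.

\subsection{Known Properties of DR-submodular Functions}

DR-submodularity is preserved by composition with an affine map between cubes whose matrix is non-negative. Moreover, DR-submodular functions are concave on every segment whose endpoints are comparable \cite{BMBK}. This has the following standard consequences.

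\begin{lemma}\label{lem:basic}
Let $F$ be non-negative and DR-submodular, and let $x,v\in[0,1]^n$ and $\eps\in[0,1]$.
\begin{enumerate}
\item[(a)] If $x\le v$ or $x\ge v$, then $\ip{\nabla F(x)}{v-x}\ge F(v)-F(x)$.
\item[(b)] $F(x\oplus v)\ge(1-\|v\|_\infty)F(x)$.
\item[(c)] $F((1-\eps)x+\eps v)\ge(1-2\eps)F(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from concavity. Concavity and non-negativity also show that moving an $\eps$ fraction of the way towards a comparable point of the cube keeps at least a $1-\eps$ fraction of the value. For (b) with $v\neq\zero$, move from $x$ towards $x\oplus(v/\|v\|_\infty)$. For (c), move first from $x$ to $x'=x+\eps(v-x)^+$, and then to $x'-\eps(x-v)^+$.
\end{proof}

\subsection{Online Optimization}\label{ssc:online}

In the online setting, objectives $F_1,\dots,F_L$ are fixed in advance. In step $\ell$, the algorithm picks $w_\ell\in K$, and only then gets access to $F_\ell$.

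We use two standard devices. First, $k$ online algorithms can be run in parallel and combined by the Hedge algorithm \cite{FS}, at an expected loss of $O(\sqrt{L\log k})$ relative to the best of them. Second, an online algorithm yields an offline one: set all the objectives to $F$, and return the best vector played. The offline error is then at most the online error divided by $L$. Hence, we only need to prove online guarantees.

\section{Our Technique}\label{sec:technique}

Different decompositions cannot be mixed freely, since a vector from $K_N$ of one and a vector from $K_D$ of another need not have a feasible sum. Our algorithms therefore never try to learn the two bodies. They maintain a single guess for the benchmark, which we call a \emph{state}, and derive a solution from it by a linear map. The map is chosen so that it would send every true benchmark into the corresponding set $K_N+K_D$.

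Testing whether the guess comes from a decomposition is hard, but it suffices to test the solution derived from it. If this solution is close to $K$, we use it. Otherwise, a hyperplane separating it from $K_N+K_D$ pulls back through the linear map to a hyperplane separating the guess from the true benchmark. This is an instance of the round-or-cut paradigm \cite{CFLP}. One difficulty is that $K_N+K_D$ may extend beyond the cube, so a hyperplane valid for $K$ may cut through it. However, hyperplanes supporting $K$ away from the upper faces of the cube are valid for the sums of \emph{all} decompositions, and we show how to find such hyperplanes approximately.

It remains to choose the linear map, along with a direction in which to update the state when the solution has a low value. We call a rule making these two choices a \emph{scheme}. Section~\ref{sec:explicit} builds one by hand. Section~\ref{sec:main} writes the search for a scheme as a zero-sum game whose other player picks an objective. If no good scheme exists, then there is an objective whose gradients carry almost no information about the benchmark. Vondr\'ak's smoothing turns it into an instance that is hard \emph{even when its decomposition is known}. The general idea of deriving an optimal algorithm from the absence of a hard instance is familiar from the work of Raghavendra \cite{Rag}.

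\section{Maximization Without a Decomposition}\label{sec:reduction}

Let $\Lambda=\{\lambda\in\{0,1\}^3\mid\lambda_1+\lambda_2\le1\}$ be a set of six \emph{labels}. A \emph{profile} $\pi$ consists of a distribution $\pi_i$ over $\Lambda$ for every $i\in[n]$. Its \emph{mean} is the triple of vectors $(y,z,z')$ defined by $(y_i,z_i,z'_i)=\sum_\lambda\pi_i(\lambda)\lambda$. The possible means are exactly the triples of vectors in $[0,1]^n$ with $y+z\le\one$. We write $B_c(F;\pi)$ for the value of $B_c$ at the mean of $\pi$.

A \emph{state} $\sigma=(u,\pi)$ consists of a vector $u\in[0,m]^n$ and a profile. The set of states is a product of intervals and simplices. Its diameter is at most $\sqrt{3n}$, and the Euclidean projection $\Pi$ onto it is easy to compute.

A \emph{plan} is a triple $\rho=(t,\omega,\omega')$, where $t\in[0,1]$ and $\omega,\omega'$ are non-negative vectors with $\|\omega\|_\infty+\|\omega'\|_\infty\le1$. It maps a state with mean $(y,z,z')$ to
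\[
X_\rho(\sigma)=(1-t)u+ty+\omega\odot z+\omega'\odot z'.
\]
This map is linear in $\sigma$. Its $i$-th coordinate depends only on $(u_i,\pi_i)$, with non-negative coefficients whose sum is $1+t+2\omega_i+3\omega_i'\le5$. In particular, its operator norm is at most $5$. The plan is \emph{proper} at $\sigma$ if $X_\rho(\sigma)\le\one$. By decreasing entries of $\omega$ and $\omega'$, every plan can be \emph{trimmed} to a proper plan that maps $\sigma$ to $X_\rho(\sigma)\wedge\one$.

\begin{definition}
A \emph{$(c,\delta,M)$-scheme} consists of two randomized procedures, which get a state $\sigma=(u,\pi)$. The first returns a plan $\rho$ that is proper at $\sigma$, without accessing the objective. The second may query the objective, and returns a vector $g$ with $\|g\|_2\le M$. For every objective $F$ and every profile $\pi^*$, they must obey
\begin{equation}\label{eq:scheme}
\E[F(X_\rho(\sigma))]+\ip{\E[g]}{\pi^*-\pi}\ge B_c(F;\pi^*)-\delta.
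\end{equation}
\end{definition}

This definition does not involve $K$. The goal of this section is to prove the next proposition.

\begin{proposition}\label{prop:reduction}
Given a $(c,\delta,M)$-scheme with $\delta\in(0,1)$, there is an online algorithm such that, for every benchmark $b$ of $K$,
\[
\sum_{\ell=1}^L\E[F_\ell(w_\ell)]\ge\sum_{\ell=1}^LB_c(F_\ell;b)-3\delta L-M\sqrt{3nL}.
\]
Each step uses $\poly(n,G,\delta^{-1},(1-m)^{-1})$ operations, including calls to the scheme and to the oracle of $K$.
\end{proposition}

We begin with a separation procedure that works for all admissible pairs together.

\begin{lemma}\label{lem:cut}
Let $\gamma\in(0,1)$ and $\kappa=\gamma(1-m)/8$. Given $x\in[0,1]^n$, one can find in $\poly(n,\kappa^{-1})$ time either
\begin{itemize}
\item a vector $w\in K$ with $\|w-x\|_2\le2\gamma\sqrt n$, or
\item a \emph{cut}, which is a unit vector $a$ such that $\ip{a}{x-v}\ge\kappa$ for every admissible pair and every $v\in K_N+K_D$.
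\end{itemize}
\end{lemma}
\begin{proof}
Divide the segment from $x^0=u^0$ to $x^J=(1-\gamma)x+\gamma u^0$ into $J=\lceil\sqrt n/(2\kappa)\rceil$ equal pieces by points $x^1,\dots,x^{J-1}$. Every piece has length at most $2\kappa$, and $\|x^j\|_\infty\le1-8\kappa$ for all $j$.

Start with $w=u^0$. For $j=1,\dots,J$, repeat the following while $\|x^j-w\|_2>2\kappa$. Let $a=(x^j-w)/\|x^j-w\|_2$, and let $w'$ maximize $\ip a\cdot$ over $K$. If $\ip{a}{w'-w}\le2\kappa^2$, return $a$. Otherwise, replace $w$ by $w+\frac{4\kappa^3}{n}(w'-w)$. If no vector $a$ is ever returned, return the final $w$.

The vector $w$ stays in $K$. Since $\|w'-w\|_2^2\le n$, every replacement decreases $\|x^j-w\|_2^2$ by at least
\[
2\cdot\frac{4\kappa^3}{n}\cdot2\kappa\cdot2\kappa^2-\frac{16\kappa^6}{n}=\frac{16\kappa^6}{n}.
\]
Thus, $\|x^j-w\|_2\le4\kappa$ throughout stage $j$, and this stage makes at most $n/\kappa^4$ replacements. If $w$ is returned, then $\|w-x\|_2\le2\kappa+\gamma\sqrt n\le2\gamma\sqrt n$.

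Assume now that $a$ is returned in stage $j$, and consider an admissible pair and a vector $v\in K_N+K_D$. We claim that $w+2\kappa(v-w)\in K$. If $K_N+K_D\subseteq K$, this follows from the convexity of $K$. If the pair is a decomposition, then this vector belongs to the convex set $K_N+K_D$, and it belongs to the cube because $\|w\|_\infty\le1-4\kappa$ and $v\in[0,2]^n$.

The claim and the stopping condition give $\ip{a}{v-w}\le\kappa$. Since $\ip{a}{x^j-w}>2\kappa$, we get $\ip{a}{x^j-v}\ge\kappa$. The stopping condition also gives $\ip{a}{x^j-u^0}\ge2\kappa-2\kappa^2>0$. As $x-x^j$ is a non-negative multiple of $x^j-u^0$, it follows that $\ip{a}{x-v}\ge\ip{a}{x^j-v}\ge\kappa$.
\end{proof}

We use the lemma with $\gamma=\delta/(2G\sqrt n)$. A \emph{trial} at a state $\sigma$ draws a fresh plan $\rho$ from the scheme and applies the lemma to $X_\rho(\sigma)$. Let $R=\lceil75n/(\kappa^2\delta)\rceil$ and $\eta=\sqrt{3n/L}/M$.

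\paragraph{Algorithm 1.} Start at an arbitrary state $\sigma$, and do the following in every step $\ell$.
\begin{enumerate}
\item Pick a uniformly random number in $\{0,\dots,R-1\}$, and make that many trials. After every trial that yields a cut $a$, update $\sigma\gets\Pi(\sigma-\frac{\kappa}{25}X_\rho^{\top}a)$. Denote the resulting state by $\sigma^\ell=(u^\ell,\pi^\ell)$.
\item Make one more trial. If it yields a vector $w\in K$, play $w_\ell=w$. Otherwise, play $w_\ell=u^0$.
\item Get a vector $g^\ell$ from the scheme for $\sigma^\ell$ and $F_\ell$, and update $\sigma\gets\Pi(u^\ell,\pi^\ell+\eta g^\ell)$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Fix an admissible pair and a benchmark $b=(q,p,p')$ of it. Let $\sigma^*=(u^*,\pi^*)$ be a state such that $u^*\in K_N$ and the mean of $\pi^*$ is $b$. For every plan $\rho$, we have $X_\rho(\sigma^*)\in K_N+K_D$. Indeed, $(1-t)u^*+tq\in K_N$, and $\omega\odot p+\omega'\odot p'$ is dominated by a convex combination of $p$ and $p'$. Hence, every cut obeys
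\[
\ip{X_\rho^\top a}{\sigma-\sigma^*}=\ip{a}{X_\rho(\sigma)-X_\rho(\sigma^*)}\ge\kappa.
\]
Since $\|X_\rho^\top a\|_2\le5$, every update in Line~1 decreases $\|\sigma-\sigma^*\|_2^2$ by at least $\kappa^2/25$.

It follows that if Line~1 were run for $R$ trials, at most $75n/\kappa^2\le\delta R$ of them would yield cuts. The trial of Line~2 is distributed like a uniformly random one of these $R$ trials, and so it yields a cut with probability at most $\delta$. Let $x_\ell$ be the vector it tests. If there is no cut, then $F_\ell(w_\ell)\ge F_\ell(x_\ell)-\delta$ by the choice of $\gamma$. Otherwise, the loss is at most $1$. Therefore, \eqref{eq:scheme} gives
\[
\E[F_\ell(w_\ell)]\ge\E[F_\ell(x_\ell)]-2\delta\ge B_c(F_\ell;b)-3\delta-\E\ip{g^\ell}{\pi^*-\pi^\ell}.
\]
Line~1 never increases the distance to $\sigma^*$, so the usual analysis of gradient ascent \cite{Zin} applies. With $\sigma^{L+1}$ denoting the final state,
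\[
\|\sigma^{\ell+1}-\sigma^*\|_2^2\le\|\sigma^\ell-\sigma^*\|_2^2-2\eta\ip{g^\ell}{\pi^*-\pi^\ell}+\eta^2M^2.
\]
Summing over $\ell$ yields $\sum_\ell\ip{g^\ell}{\pi^*-\pi^\ell}\le\frac{3n}{2\eta}+\frac{\eta LM^2}{2}=M\sqrt{3nL}$.
\end{proof}

\section{Maximization in Polynomial Time}\label{sec:explicit}

For $s,r\ge0$ with $s+r\le1$, let $c(s,r)$ be the vector of coefficients in \eqref{eq:new}. This section proves the following theorem.

\begin{theorem}\label{thm:explicit}
There is an online algorithm running in $\poly(n,G,L,(1-m)^{-1})$ time such that, for every benchmark $b$ of $K$,
\[
\sum_{\ell=1}^L\E[F_\ell(w_\ell)]\ge\max_{s,r}\sum_{\ell=1}^LB_{c(s,r)}(F_\ell;b)-O\big((Gn+\sqrt{\log L})\sqrt L\big).
\]
Offline, one can find in $\poly(n,G,\delta^{-1},(1-m)^{-1})$ time a vector $w\in K$ such that $\E[F(w)]\ge\max_{s,r}B_{c(s,r)}(F;b)-\delta$ for every benchmark $b$ of $K$.
\end{theorem}

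For example, let $m=0$. For $(s,r)=(\ln2,0)$, the guarantee is $\frac14F(q+p)+\frac{1-\ln2}{4}F(p)$. The second coefficient is about $0.077$, compared to about $0.060$ in \eqref{eq:old}. For $(s,r)=(0,1)$, the guarantee is $\frac49F(p')$, compared to $e^{-1}F(p')$. Our regret term, however, has a worse dependence on the dimension than the one of \cite{MTF}.

Fix $s$, $r$, an objective $F$ and a state $(u,\pi)$ with mean $(y,z,z')$. We denote the mean of $\pi^*$ by $(q,p,p')$. For two functions $A$ and $A'$ of $\pi^*$, write $A\succeq A'$ if there is a vector $g$, independent of $\pi^*$, such that $A+\ip{g}{\pi^*-\pi}\ge A'$ for all $\pi^*$. This relation is transitive, and is preserved by sums and integrals with non-negative weights. It allows us to exchange $(y,z,z')$ with $(q,p,p')$ in any affine expression whose coefficients do not depend on $\pi^*$.

The first part of our scheme follows the trajectory of \cite{MTF}, with the directions held fixed. For $\tau\in[0,s]$, let
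\[
Y_\tau=e^{-\tau}u+(1-e^{-\tau})y,\qquad Z_\tau=\one-e^{-\tau z},\qquad W_\tau=Y_\tau\oplus Z_\tau.
\]
By the convexity of the exponential function, $\one-Y_\tau\ge(1-m)(\one-y+e^{-\tau}y)\ge(1-m)e^{-\tau y}$. Since $y+z\le\one$, this implies
\begin{equation}\label{eq:norm}
1-\|W_\tau\|_\infty\ge(1-m)e^{-\tau}.
\end{equation}
The next lemma is responsible for the improved coefficient of $F(p)$. The corresponding bound of \cite{MTF} applies Lemma~\ref{lem:basic}(b) twice, and we apply it only once.

\begin{lemma}\label{lem:down}
For every $\tau\in[0,s]$, $F(Z_\tau\oplus(q\odot Y_\tau))\succeq(1-m)e^{-\tau}(1-e^{-\tau})F(p)$.
\end{lemma}
\begin{proof}
Consider first a vector $\zero\le V\le Y_\tau$ that does not depend on $\pi^*$. For $\theta\in[0,\tau]$, let $V_\theta=V\oplus Z_\theta\le W_\tau$. By Lemma~\ref{lem:basic}(a,b) and \eqref{eq:norm},
\begin{align*}
\frac{d}{d\theta}F(V_\theta)&=\ip{\nabla F(V_\theta)}{(\one-V_\theta)\odot z}\succeq\ip{\nabla F(V_\theta)}{(\one-V_\theta)\odot p}\\
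&\ge F(V_\theta\oplus p)-F(V_\theta)\ge(1-m)e^{-\tau}F(p)-F(V_\theta).
\end{align*}
Integrating with the weight $e^{\theta-\tau}$ and using $F(V_0)\ge0$, we get
\begin{equation}\label{eq:fixedV}
F(V\oplus Z_\tau)\succeq(1-m)e^{-\tau}(1-e^{-\tau})F(p).
\end{equation}

The vector $q\odot Y_\tau$ does depend on $\pi^*$. To handle this, we use the greedy affine lower bound of a submodular function \cite{Lov} (see also \cite[Lemma~4.3]{AD}). Let $f(v)=F(Z_\tau\oplus(v\odot Y_\tau))$, which is DR-submodular. Order the coordinates so that $y_1\ge\dots\ge y_n$, and set $y_0=1$ and $y_{n+1}=0$. Let $\one_{[i]}$ be the indicator of the first $i$ coordinates, and let $d_i=f(\one_{[i]})-f(\one_{[i-1]})$. By coordinate-wise concavity and DR-submodularity, $f(q\odot\one_{[i]})-f(q\odot\one_{[i-1]})\ge q_id_i$. Hence,
\[
f(q)\ge f(\zero)+\ip dq\succeq f(\zero)+\ip dy=\sum_{i=0}^n(y_i-y_{i+1})f(\one_{[i]}).
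\]
The rightmost side is a convex combination of terms to which \eqref{eq:fixedV} applies.
\end{proof}

\begin{lemma}\label{lem:first}
$F(W_s)\succeq(1-m)e^{-2s}\big[(e^s-1)F(q+p)+(e^s-1-s)F(p)\big]$.
\end{lemma}
\begin{proof}
The derivative of $W_\tau$ is $(\one-Z_\tau)\odot(y-Y_\tau)+(\one-W_\tau)\odot z$. Exchanging the displayed occurrences of $y$ and $z$ with $q$ and $p$ turns it into
\[
\big[W_\tau\oplus(q+p)-W_\tau\big]+\big[Z_\tau\oplus(q\odot Y_\tau)-W_\tau\big].
\]
The first bracket is non-negative and the second is non-positive. Thus, Lemma~\ref{lem:basic}(a,b), Inequality~\eqref{eq:norm} and Lemma~\ref{lem:down} give
\[
\frac d{d\tau}F(W_\tau)\succeq(1-m)e^{-\tau}\big[F(q+p)+(1-e^{-\tau})F(p)\big]-2F(W_\tau).
\]
Now integrate over $[0,s]$ with the weight $e^{2(\tau-s)}$, and use $F(W_0)\ge0$.
\end{proof}

The second part of the scheme uses the vector $h=rz'/(\one+rz')$. The next lemma is the comparison of Aggarwal and Lu \cite[Lemma~4.1]{AL}. They state it for a different range of the parameter, so we include their argument.

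\begin{lemma}\label{lem:second}
Every non-negative DR-submodular function $f$ that does not depend on $\pi^*$ obeys $(1+r/2)^2f(h)\succeq f(\zero)+rf(p')$.
\end{lemma}
\begin{proof}
Order the coordinates so that $\mu_i=rz_i'(1-z_i')\in[0,r/4]$ is non-decreasing. For a vector $v$, let $v^{[i]}$ be obtained by replacing its first $i$ coordinates with those of $h$, and let $A_i(v)=\int_0^1\partial_if((1-\theta)v^{[i-1]}+\theta v^{[i]})\,d\theta$. Then $f(v^{[i-1]})-f(v^{[i]})=(v_i-h_i)A_i(v)$, and DR-submodularity gives $A_i(\one)\le A_i(v)\le A_i(\zero)$. Consequently,
\[
r[f(p')-f(h)]\le r\sum_{i=1}^n\big[p_i'(1-h_i)A_i(\zero)-h_i(1-p_i')A_i(\one)\big].
\]
Exchange $p'$ with $z'$ on the right side. Since $rz_i'(1-h_i)=h_i$ and $h_i(1-z_i')=\mu_i(1-h_i)$, this side becomes
\[
f(h)-f(\zero)+r\sum_{i=1}^n\mu_i\big[f(\one^{[i]})-f(\one^{[i-1]})\big].
\]
By summation by parts and the non-negativity of $f$, the last sum is at most $\mu_nf(h)\le\frac r4f(h)$. Rearranging proves the lemma.
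\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $x=W_s\oplus h$. Since $\zero\le x-Y_s\le Z_s+h\le sz+rz'$, we have $x=X_\rho(\sigma)$ for a proper plan with $t=1-e^{-s}$, $\omega\le s\one$ and $\omega'\le r\one$. Apply Lemma~\ref{lem:second} to $f(v)=F(W_s\oplus v)$. Lemma~\ref{lem:first} bounds $f(\zero)$, and \eqref{eq:norm} gives $f(p')\ge(1-m)e^{-s}F(p')$. Together, these yield $F(x)\succeq B_{c(s,r)}(F;\pi^*)$.

The vector $g$ behind this relation is the sum of the coefficient vectors of the four exchanges made above. Each of their entries is an explicit combination of partial derivatives of $F$, of total absolute weight $O(1)$. Sampling the integration variables gives, in polynomial time, an unbiased estimate of $g$ whose entries are $O(G)$. We thus have a $(c(s,r),0,O(G\sqrt n))$-scheme.

Apply Proposition~\ref{prop:reduction} with $\delta=1/(2\sqrt L)$ to every choice of $s$ and $r$ that are multiples of $\delta$, and combine the resulting algorithms as in Section~\ref{ssc:online}. Rounding $s$ and $r$ down to such multiples changes $c(s,r)$ by only $O(\delta)$, and the theorem follows.
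\end{proof}

Other comparisons can be added in the same way. Aggarwal and Du \cite[Theorem~4.2 and Lemma~5.2]{AD} give a vector $\zero\le h\le z'$, depending only on $z'$, such that $f(h)\succeq(2\sqrt3-3)f(p')$, together with an estimator for the linear term. Taking $f(v)=F(u\oplus v)$ shows that the guarantee $(1-m)(2\sqrt3-3)F(p')$ does not require a decomposition either.

\section{Matching Every Attainable Guarantee}\label{sec:main}

We now prove our main result.

\begin{theorem}\label{thm:main}
Fix $m\in[0,1)$ and $\eps>0$. There is an online algorithm that gets $\delta\in(0,1/2)$ and guarantees, for every $m$-attainable vector $c$ and every benchmark $b$ of $K$,
\[
\sum_{\ell=1}^L\E[F_\ell(w_\ell)]\ge(1-\eps)\sum_{\ell=1}^LB_c(F_\ell;b)-\delta L-\poly(n,G,\delta^{-1})\sqrt L.
\]
Each step uses $\poly(n,G,\delta^{-1})$ oracle calls and $\exp(O(\log^8(nG/\delta)))$ time. With bounds of the same form, an offline algorithm finds $w\in K$ such that $\E[F(w)]\ge(1-\eps)B_c(F;b)-\delta$ for all such $c$ and $b$.
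\end{theorem}

For instance, suppose that $\zero\in K$, and let $K_D$ be the largest down-closed subset of $K$, which is convex. Then $(\{\zero\},K_D)$ is admissible. By \cite{Chen}, the theorem essentially obtains the optimal ratio $\chi$ with respect to $K_D$, although Section~\ref{sec:hard} shows that it can be infeasible to find any valuable vector in $K_D$.

\subsection{Balanced Functions}\label{ssc:balanced}

In this subsection and the next one, we fix an $m$-attainable vector $c$ and a state $\sigma=(u,\pi)$ of some dimension $d$. We assume that $\sigma$ is rational, and that all the probabilities in $\pi$ are at least $\mu>0$. Let $(y,z,z')$ be the mean of $\pi$, and let $H\subseteq[0,1]^d$ be the set of vectors $X_\rho(\sigma)$ for proper plans $\rho$.

We consider functions $\Phi$ on $[0,1]^{[d]\times\Lambda}$. For $\xi\in[0,1]^d$, define $\hat\xi_{j,\lambda}=\xi_j$. Let $P$ be the averaging map $(Px)_{j,\lambda}=\sum_{\lambda'}\pi_j(\lambda')x_{j,\lambda'}$, and note that $P^2=P$. The \emph{imbalance} of $\Phi$ at $\xi$ is $\Delta\Phi(\xi)=(I-P)^\top\nabla\Phi(\hat\xi)$. Explicitly,
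\begin{equation}\label{eq:imbalance}
\Delta_{j,\lambda}\Phi(\xi)=\partial_{j,\lambda}\Phi(\hat\xi)-\pi_j(\lambda)\sum_{\lambda'}\partial_{j,\lambda'}\Phi(\hat\xi).
\end{equation}
We call $\Phi$ \emph{balanced} if its imbalance vanishes everywhere. We write $B_c(\Phi)=B_c(\Phi;(e^1,e^2,e^3))$, where $e^a_{j,\lambda}=\lambda_a$. Finally, we use the regularizer
\[
J(x)=d^2-\Big(\sum_{j,\lambda}\pi_j(\lambda)x_{j,\lambda}\Big)^2.
\]
It takes values in $[0,d^2]$, and all its second partial derivatives are at most $-2\mu^2$. It is balanced since $J=J\circ P$.

The following lemma is the only place in which the algorithm that knows the decomposition is used. Its proof follows Vondr\'ak \cite{Von}, with balance replacing invariance under a group. Gradient queries were treated similarly in \cite{AL}.

\begin{lemma}\label{lem:hiding}
Every non-negative, DR-submodular and balanced polynomial $\Phi$ obeys $B_c(\Phi)\le\max_{\xi\in H}\Phi(\hat\xi)$.
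\end{lemma}
\begin{proof}
In this proof, hidden constants may depend on $\Phi$ and $\sigma$. We first make $\Phi$ depend only on $Px$ near the range of $P$. Let $r(x)=\|x-Px\|_2$ and $E(x)=\Phi(x)-\Phi(Px)$. Balance means that $P^\top\nabla\Phi(Px)=\nabla\Phi(Px)$. Hence, $\nabla E(x)=\nabla\Phi(x)-\nabla\Phi(Px)=O(r)$, and Taylor's theorem at $Px$ gives $E(x)=O(r^2)$.

Fix a smooth function $\theta\colon\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\alpha\in(0,1)$, let $\phi(x)=\theta(\alpha\ln r(x))$, where $\phi=0$ if $r=0$. This function is smooth, with $\nabla\phi=O(\alpha/r)$ and $\nabla^2\phi=O(\alpha/r^2)$. The Hessian of $\phi\,\Phi+(1-\phi)\,\Phi\circ P$ is
\[
\phi\,\nabla^2\Phi+(1-\phi)\nabla^2(\Phi\circ P)+\big[\nabla\phi\,\nabla E^\top+\nabla E\,\nabla\phi^\top+E\,\nabla^2\phi\big].
\]
The first two terms have non-positive entries, and the bracket is $O(\alpha)$. Therefore, for a constant $C_0$ independent of $\alpha$, the function
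\[
\Psi=\phi\,\Phi+(1-\phi)\,\Phi\circ P+C_0\alpha J
\]
is smooth, non-negative and DR-submodular. It obeys $\Psi(x)=\Psi(Px)$ whenever $r(x)\le e^{-2/\alpha}$. It also tends uniformly to $\Phi$ as $\alpha\to0$, because $\phi=1$ when $r\ge e^{-1/\alpha}$. Thus, it suffices to prove the lemma's inequality for $\Psi$, with $\alpha$ fixed. By scaling, we may assume that $\Psi\le1$ and that $\Psi$ and $\nabla\Psi$ are $1$-Lipschitz.

Let $N$ be a large integer such that all the numbers $N\pi_j(\lambda)$ are integral. We build an instance with $d$ blocks of $N$ coordinates each. Let $\bar x\in[0,1]^d$ denote the vector of block averages of $x\in[0,1]^{dN}$, and define
\begin{align*}
K_N&=\{x\mid\bar x=(1-t)u+ty\text{ for some }t\in[0,1]\},\\
K_D&=\{x\mid\bar x\le tz+(1-t)z'\text{ for some }t\in[0,1]\}.
\end{align*}
These sets form a pair, since $K_N$ contains the vector equal to $u_j$ on each block $j$. Every $x\in(K_N+K_D)\cap[0,1]^{dN}$ has $\bar x\in H$.

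Label the coordinates uniformly at random, subject to block $j$ having exactly $N\pi_j(\lambda)$ coordinates of label $\lambda$. Let $(Ax)_{j,\lambda}$ be the average of $x$ over these coordinates, and let $F(x)=\Psi(Ax)$. The matrix $A$ is non-negative and has norm at most $1$, so $F$ is an objective with $F$ and $\nabla F$ being $1$-Lipschitz. The three vectors that list the three bits of the labels have block averages $y$, $z$ and $z'$. They form a benchmark $b$, and $B_c(F;b)=B_c(\Psi)$.

The pair does not depend on the labeling, and neither does $F^0(x)=\Psi(PAx)=\Psi(\hat{\bar x})$. For any fixed $x$, Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $r(Ax)<e^{-2/\alpha}$ with probability $1-e^{-\Omega(N)}$, uniformly in $x$. In this event, $F$ and $F^0$ agree near $x$, and so have the same value and gradient at $x$.

Take the algorithm attaining $c$ with some error $\eps'>0$, fix its random bits, and run it on $F^0$. By a union bound over its $2^{o(N)}$ queries and its output, with probability $1-o(1)$ it behaves identically on $F$, and its output $w$ has $F(w)=F^0(w)\le\max_{\xi\in H}\Psi(\hat\xi)$. Therefore, $B_c(\Psi)-\eps'\le\max_{\xi\in H}\Psi(\hat\xi)+o(1)$. Let $N\to\infty$, and then $\eps'\to0$.
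\end{proof}

\subsection{Certificates}

We next extend Lemma~\ref{lem:hiding} to unbalanced polynomials, and dualize it. It is important that the penalty for imbalance is only polynomial.

\begin{lemma}\label{lem:certificate}
Let $k\ge1$ be an integer, let $\delta\in(0,1)$, and set $D=6d$ and $C=\lceil112Dk^6d^2/\mu^2\rceil$. There are a finitely supported distribution $\nu$ over proper plans and finitely supported weights $\beta_{j,\lambda,\xi}$ with $\|\beta\|_1\le C$ such that
\begin{equation}\label{eq:certificate}
\E_{\rho\sim\nu}\Big[\Phi\big(\widehat{X_\rho(\sigma)}\big)\Big]+\sum_{j,\lambda,\xi}\beta_{j,\lambda,\xi}\,\Delta_{j,\lambda}\Phi(\xi)\ge B_c(\Phi)-\delta
\end{equation}
for every DR-submodular polynomial $\Phi$ of total degree at most $k$ with values in $[0,1]$. They can be found by solving a linear program with $(C/\delta)^{O(d)}$ variables and constraints.
\end{lemma}
\begin{proof}
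Let $\gamma=1/\lceil C/\delta\rceil$. A \emph{grid} point or plan is one whose entries are multiples of $\gamma$. Let $\|Q\|$ denote the maximum of $|Q|$ on the cube. By Markov's inequality for polynomials, if $Q$ has degree at most $k$, then each of its partial derivatives has norm at most $2k^2\|Q\|$. Thus, if $Q$ has at most $D$ variables, changing each of them by at most $\gamma$ changes $Q$ by at most $2Dk^2\gamma\|Q\|\le\|Q\|/2$. In particular, $\|Q\|$ is at most twice the maximum of $|Q|$ on the grid.

Let $\mathcal P$ be the set of polynomials of degree at most $k$ that, at every grid point, have a value in $[0,1]$ and non-positive second partial derivatives. This is a polytope containing all the polynomials in the lemma's statement. Fix $\Phi\in\mathcal P$. By the above, $\|\Phi\|\le2$, and the second partial derivatives of $\Phi$ have norm at most $8k^4$. Hence, throughout the cube, $\Phi\ge-4Dk^2\gamma$ and these derivatives are at most $16Dk^6\gamma$.

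Let $\iota$ be the maximum of $|\Delta_{j,\lambda}\Phi(\xi)|$ over all $j$, $\lambda$ and grid points $\xi$. Define
\[
T(x)=\ip{\nabla\Phi(Px)}{(I-P)x}.
\]
This is a polynomial of degree at most $k$. It is the inner product of $x$ with an imbalance vector of $\Phi$, so $\|T\|\le2D\iota$, and its second partial derivatives have norm at most $8Dk^4\iota$. Moreover, $\nabla T(\hat\xi)=\Delta\Phi(\xi)$. Since $(I-P)^2=I-P$, this shows that $\Phi-T$ is balanced. Therefore, for $\zeta=16Dk^6(\gamma+\iota)$, the polynomial
\[
\Phi'=\Phi-T+\zeta(1+J/\mu^2)
\]
is non-negative, DR-submodular and balanced, and $\|\Phi'-\Phi\|\le3\zeta d^2/\mu^2$. As $\|c\|_1\le1$, Lemma~\ref{lem:hiding} gives
\[
B_c(\Phi)\le\max_{\xi\in H}\Phi(\hat\xi)+6\zeta d^2/\mu^2.
\]

Let $\mathcal R$ contain one trimmed version of every grid plan. Rounding a proper plan down to the grid and then trimming it changes each coordinate of $X_\rho(\sigma)$ by at most $3\gamma$. This changes the value of $\Phi$ by at most $12Dk^2\gamma\le\zeta$. Since $7\zeta d^2/\mu^2\le C(\gamma+\iota)$, we conclude that
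\[
\max_{\rho\in\mathcal R}\Phi\big(\widehat{X_\rho(\sigma)}\big)+C\iota\ge B_c(\Phi)-\delta.
\]
The left side is the maximum of the left side of \eqref{eq:certificate} over all distributions $\nu$ on $\mathcal R$ and all weights $\beta$ on grid points with $\|\beta\|_1\le C$. The difference between the two sides of \eqref{eq:certificate} is affine in $\Phi$ and affine in $(\nu,\beta)$, and both range over polytopes. By the minimax theorem, one choice of $(\nu,\beta)$ works for all $\Phi\in\mathcal P$. Dualizing the minimization over $\mathcal P$ gives a linear program of the stated size for finding it.
\end{proof}

\subsection{From Certificates to a Scheme}

Using Lemma~\ref{lem:certificate} with $d=n$ would take exponential time. We therefore round the state so that it has few distinct coordinates. An error in the linear term would be multiplied by $C$, so we avoid such an error altogether by perturbing the benchmark along with the state.

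\begin{lemma}\label{lem:universal}
Fix $m\in[0,1)$ and $\eps\in(0,1/5)$. For every rational $m$-attainable $c$ and every $\delta\in(0,1/4)$, there is a $((1-5\eps)c,4\delta,M)$-scheme with $M=\poly(n,G,\delta^{-1})$. It makes at most $2n$ value queries, and its running time is polynomial in $\exp(\log^8(nG/\delta))$ and the encoding length of $c$.
\end{lemma}
\begin{proof}
Fix a rational $0<\eta\le\eps(1-m)/4$, and let $\mu=\min\{\eta/6,\delta/(20G\sqrt n)\}$. Let $\sigma=(u,\pi)$ be the given state.

\emph{Rounding the state.}
Round each number $\max\{\pi_i(\lambda),\mu\}$ up to an integral power of $1+\eta$, and normalize the results to get a distribution $\tilde\pi_i$. The normalizing sum is between $1$ and $(1+\eta)(1+6\mu)\le(1+\eta)^2$. Let $\tilde u_i=0$ if $u_i<\mu$, and otherwise round $u_i$ down to an integral power of $1+\eta$. The state $\tilde\sigma=(\tilde u,\tilde\pi)$ is rational, and entry by entry,
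\begin{equation}\label{eq:rounding}
\tilde\pi\ge\mu/2,\qquad\tilde\pi\ge(1-2\eta)\pi,\qquad|\tilde\sigma-\sigma|\le2\eta\sigma+2\mu.
\end{equation}
Call the distinct values of $(\tilde u_i,\tilde\pi_i)$ \emph{types}, and let $j(i)$ be the type of coordinate $i$. The number $d$ of types is at most $n$, and is also $O(\log^7(nG/\delta))$. The types form a state of dimension $d$. Apply Lemma~\ref{lem:certificate} to this state, with $\mu/2$ in place of $\mu$ and with $k=nk_0$, where $k_0=\lceil nG^2/\delta^2\rceil$. This yields $\nu$ and $\beta$ within the stated time, and $C=\poly(n,G,\delta^{-1})$. We view vectors and plans indexed by types as $n$-dimensional by giving every coordinate the entry of its type.

\emph{Making the objective a polynomial.}
Let $\tilde F(x)=\E[F(S/k_0)]$, where the coordinates $S_i\sim\mathrm{Bin}(k_0,x_i)$ are independent. This Bernstein polynomial has degree at most $k$ and values in $[0,1]$, and $|\tilde F-F|\le G\sqrt{n/k_0}\le\delta$. Its second partial derivatives are non-negative combinations of second differences of $F$, so it is DR-submodular. Its derivative $\partial_i\tilde F(x)$ is the expectation of $k_0[F((S+e_i)/k_0)-F(S/k_0)]$, where $e_i$ is the $i$-th unit vector and now $S_i\sim\mathrm{Bin}(k_0-1,x_i)$. This gives an unbiased estimate of absolute value at most $G$ from two value queries.

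\emph{The vector $g$.}
Consider any profile $\pi^*$, and let $\pi^\circ=\tilde\pi+(1-2\eta)(\pi^*-\pi)$. By \eqref{eq:rounding}, $\pi^\circ$ is a mixture of $\pi^*$, with weight $1-2\eta$, and some other profile. Lemma~\ref{lem:basic}(c) therefore gives $B_c(F;\pi^\circ)\ge(1-\eps)B_c(F;\pi^*)$. For the analysis only, define
\[
\Phi(x)=\tilde F\Big(\Big(\sum_\lambda\pi_i^\circ(\lambda)\,x_{j(i),\lambda}\Big)_{i\in[n]}\Big).
\]
Inequality~\eqref{eq:certificate} applies to $\Phi$. We have $\Phi(\hat\xi)=\tilde F(\xi)$ and $B_c(\Phi)=B_c(\tilde F;\pi^\circ)$. By \eqref{eq:imbalance} and the chain rule,
\[
\Delta_{j,\lambda}\Phi(\xi)=\sum_{i:\,j(i)=j}\partial_i\tilde F(\xi)\,[\pi_i^\circ(\lambda)-\tilde\pi_i(\lambda)]
=(1-2\eta)\sum_{i:\,j(i)=j}\partial_i\tilde F(\xi)\,[\pi_i^*(\lambda)-\pi_i(\lambda)].
\]
Define $\bar g_{i,\lambda}=(1-2\eta)\sum_\xi\beta_{j(i),\lambda,\xi}\,\partial_i\tilde F(\xi)$, which does not depend on $\pi^*$. Then \eqref{eq:certificate} implies
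\begin{equation}\label{eq:almost}
\E_{\rho\sim\nu}[F(X_\rho(\tilde\sigma))]+\ip{\bar g}{\pi^*-\pi}\ge(1-\eps)B_c(F;\pi^*)-3\delta.
\end{equation}
The scheme samples one triple $(j,\lambda,\xi)$ with probability proportional to $|\beta_{j,\lambda,\xi}|$, and estimates the required derivatives of $\tilde F$ at $\xi$. After rescaling, this gives a vector $g$ with $\E[g]=(1-4\eps)\bar g$ and $\|g\|_2\le CG\sqrt n$. (If $\beta=0$, then $g=0$.)

\emph{The plan.}
The scheme draws $\rho\sim\nu$, multiplies its three components by $1-\eps$, and trims the result at $\sigma$. Let $x=X_\rho(\sigma)$ and $\xi=X_\rho(\tilde\sigma)\in[0,1]^n$. The returned plan maps $\sigma$ to
\[
x^{\mathrm{out}}=((1-\eps)x+\eps u)\wedge\one.
\]
By \eqref{eq:rounding}, $|x-\xi|\le2\eta x+10\mu\one$, and hence $|x-\xi|\le4\eta\xi+20\mu\one$. Thus, there is a vector $x'$ with $|x'-\xi|\le4\eta\xi$ and $\|x-x'\|_\infty\le20\mu$. Since $4\eta\le\eps(1-m)$, the vector $x''=(1-\eps)x'+\eps u$ obeys
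\[
(1-2\eps)\xi\le x''\le(1-\eps)\xi+(4\eta+\eps m)\one\le(1-2\eps)\xi+2\eps\one.
\]
So $x''$ is in the cube, and $F(x'')\ge(1-4\eps)F(\xi)$ by Lemma~\ref{lem:basic}(c). As $\|x^{\mathrm{out}}-x''\|_\infty\le20\mu$, we get $F(x^{\mathrm{out}})\ge(1-4\eps)F(\xi)-\delta$. Combining this with $1-4\eps$ times \eqref{eq:almost} proves \eqref{eq:scheme} with the stated parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta^{-1}$ is an integer and that $\eps$ and $\delta$ are small. For every $c\in[0,1]^3$ whose entries are multiples of $\delta$, run Algorithm~1 with the procedures of Lemma~\ref{lem:universal}. We need not know which of these vectors are attainable. For every $c$, the linear program of Lemma~\ref{lem:certificate} has an optimal solution, so the procedures are well defined and Algorithm~1 plays vectors of $K$. Combine these $O(\delta^{-3})$ algorithms as in Section~\ref{ssc:online}.

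Rounding an $m$-attainable vector down to multiples of $\delta$ preserves attainability, and decreases $B_c$ by at most $3\delta$. Proposition~\ref{prop:reduction} applies to the algorithm run for the rounded vector. The theorem follows after dividing $\eps$ and $\delta$ by suitable constants.
\end{proof}

\section{Hardness of Finding a Decomposition}\label{sec:hard}

The following theorem shows that no efficient procedure can supply a decomposition that makes guarantees such as \eqref{eq:old} comparable to ours. The objective in it is linear, so the difficulty lies entirely in finding the decomposition.

\begin{theorem}\label{thm:hard}
Let $\eps\in(0,1/2)$, let $k=\eps n/2$ be an integer, and let $F(x)=\|x\|_1/n$. There is a distribution over polytopes $K\subseteq[0,1]^n$ containing $\zero$ and $\one$, equipped with linear optimization and separation oracles, that has the following properties.
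\begin{itemize}
\item Every $K$ has a decomposition with a benchmark in which $q+p=\one$ and $F(p)=1-\eps$.
\item An algorithm making $Q$ oracle calls has probability at most $(2Q+1)e^{-\eps^3n/16}$ of finding a vector $v$ that has $F(v)\ge\eps$ and belongs to $K_D$ for some decomposition of $K$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose uniformly random disjoint sets $S^+,S^-\subseteq[n]$ of size $k$, and let $S$ contain the other coordinates. Writing $x(S)=\sum_{i\in S}x_i$, define
\[
K=\{x\in[0,1]^n\mid x(S^+)-x(S^-)\le\eps k/2\}.
\]
For the first property, let $K_D$ be the set of vectors of the cube supported on $S$, let $K_N$ be the set of vectors of $K$ vanishing on $S$, and let $p$ be the indicator of $S$.

Fix $x\in[0,1]^n$. Both $x(S^+)$ and $x(S^-)$ have expectation $kF(x)$. If $x\notin K$, then either the first exceeds this expectation by $\eps k/4$, or the second falls short of it by this much. By Hoeffding's inequality \cite{Hoe}, this has probability at most $2e^{-\eps^2k/8}=2e^{-\eps^3n/16}$.

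Fix oracles for the whole cube, and let the oracles of $K$ give the same answer whenever it is valid for $K$. Such an answer can be invalid only if one specific vector of the cube lies outside $K$, namely the maximizer returned or the point queried. Fix the random bits of the algorithm, and let $v$ be its output on the cube. Except with probability $2Qe^{-\eps^3n/16}$, it outputs the same $v$ on $K$.

In every decomposition, $\zero\in K$ forces $\zero\in K_N$, and hence $K_D\subseteq K$. If $v\in K_D$, then the restriction of $v$ to $S^+$ is also in $K_D$, and so $v(S^+)\le\eps k/2$. If $F(v)\ge\eps$, then $v(S^+)$ has expectation at least $\eps k$, and this event has probability at most $e^{-\eps^2k/2}\le e^{-\eps^3n/16}$.
\end{proof}

\section{Conclusion}

A decomposition into a general body and a down-closed body is needed only for the analysis of DR-submodular maximization. It can be exponentially hard to find, but linear optimization over the constraint suffices to match every attainable guarantee, for all decompositions simultaneously. We obtained polynomial time for explicit guarantees improving over those of \cite{MTF}, and quasi-polynomial time for all attainable guarantees. We leave open whether the latter can be reduced to polynomial time.

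\end{document}
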